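# On Tuning the Batches of a Batch Means Confidence Region in Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The batch means confidence region for stochastic gradient descent is asymptotically valid for every fixed choice of batches. We ask what happens when the batches are tuned on the same run. With $m$ fixed batches in dimension $d$, the limiting statistic has the tail of an $F$ distribution with $m-d$ denominator degrees of freedom. For any analytic family of batchings, we show that tuning replaces $m-d$ by an explicit integer $\nu$. Typically each tuned parameter costs two degrees of freedom, and choosing the region of smallest volume incurs the full cost. A larger scaling parameter restores validity at every confidence level if and only if $\nu\ge0$. When $d$ is large and $m-d$ is fixed, we also show that shifting the boundaries by a vanishing fraction of a batch produces an asymptotically independent statistic.

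## 1 Introduction

Stochastic gradient descent (SGD) estimates the minimizer $x^*\in\mathbb R^d$ of a loss $H(x)=E[h(x,\zeta)]$ through the iteration
$$X_t=X_{t-1}-at^{-r}\nabla_xh(X_{t-1},\zeta_t),\qquad 1/2<r<1 .$$
The average of the iterates is asymptotically normal [13], but its covariance matrix is expensive to estimate. Zhu and Dong [19] avoid the estimation by adapting the batch means method from simulation output analysis [9]. They cut the path into $m>d$ batches of arbitrary relative sizes and form a statistic in which the covariance cancels. A key step, their Lemma 3, is that the limiting batch covariance matrix is almost surely nonsingular for each fixed batching.

This leaves several choices to the user. Zhu and Dong consider equal and increasing batch sizes, compare numbers of batches by the volume of the region, and suggest discarding initial iterations. For $d\ge10$ they recommend $d+5\le m\le d+10$. Their theory fixes all these choices in advance. However, rebatching a stored path is nearly free, so it is tempting to try many batchings and report the smallest region. A standard rule for choosing the burn-in likewise minimizes the width of an interval [18].

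How much tuning can the method tolerate? It cannot be unlimited. In dimension one, placing the boundaries at zeros of the limiting Brownian bridge makes all batch means equal, and the interval has length zero.

The main contribution of this paper is to answer the question for every analytic family of batchings, in every dimension. For example, take $m=d+5$ and a small nominal error probability $\delta$. Tuning the burn-in makes the actual error probability of order $\delta^{3/5}$. Tuning the growth rate of the batches as well makes it of order $\delta^{1/5}$. If the end point is also tuned, the limiting region can be made flat with positive probability, and no scaling parameter removes the resulting error. In general the cost is not a count of parameters. It depends on which sets of boundaries can be moved independently.

## 2 Batch means method with tuned batches

Fix $m>d$ and write $q=m-d$. A family of batchings is a map $c=(c_0,\dots,c_m)$ on a compact box $\mathcal U\subset\mathbb R^k$ with nonempty interior, such that
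$$0\le c_0(u)<c_1(u)<\dots<c_m(u)\le1 .$$
For a run of length $T$, let $\Xi_i(u)$ be the average of $X_t$ over $Tc_{i-1}(u)<t\le Tc_i(u)$. Let $\bar X_T(u)$ be the average over $Tc_0(u)<t\le Tc_m(u)$. With $\kappa=mq/(d(m-1))$, the covariance matrix and region of [19] are
$$S_T(u)=\frac1{m-1}\sum_{i=1}^m(\Xi_i-\bar X_T)(\Xi_i-\bar X_T)^\top,$$
$$R_T(u,\alpha)=\{x:\kappa(\bar X_T-x)^\top S_T(u)^{-1}(\bar X_T-x)\le\alpha\}.$$
Let $\Gamma_T(u)$ be the value of this quadratic form at $x^*$. For singular $S$, we read $z^\top S^{-1}z$ as $\sup_v(2v^\top z-v^\top Sv)$.

**Assumption 1.** For an invertible matrix $G$ and a standard $d$-dimensional Brownian motion $B$,
$$T^{-1/2}\sum_{t\le sT}(X_t-x^*)\Rightarrow GB(s)\quad\text{in }D[0,1].$$

**Assumption 2.** The map $c$ is real analytic on a neighborhood of $\mathcal U$.

**Remark 1.** Assumption 1 is the usual functional central limit theorem for SGD; see [19, Theorem 2] and [12, Theorem 1]. We use nothing else about the iterates, so the results also apply to steady-state simulation.

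The limiting objects are
$$z(u)=\frac{B(c_m)-B(c_0)}{c_m-c_0},\qquad e_i(u)=\frac{B(c_i)-B(c_{i-1})}{c_i-c_{i-1}}-z(u),$$
$$g(u)=\frac1{m-1}\sum_{i=1}^me_i(u)e_i(u)^\top,\qquad \Gamma(u)=\kappa\,z(u)^\top g(u)^{-1}z(u).$$
The law of $\Gamma^*=\sup_u\Gamma(u)$ does not depend on the optimization problem. This suggests the following procedure.

> **Algorithm 1.** A $100(1-\delta)\%$ region with tuned batches.
>
> 1. **Input:** the SGD path and a family $c$ declared in advance.
> 2. Let $\alpha^*(\delta)$ be the $(1-\delta)$-quantile of $\Gamma^*$.
> 3. Choose $\hat u\in\mathcal U$ by any rule, which may use the whole path.
> 4. **Output:** $R_T(\hat u,\alpha^*(\delta))$.

The issues are whether $\alpha^*(\delta)$ is finite, how large it is, and whether ordinary selection rules need it.

For $I\subset\{0,\dots,m\}$, let $\operatorname{rk}(I)$ be the maximal rank on $\mathcal U$ of the Jacobian of $c_I=(c_i)_{i\in I}$. Call $I$ *admissible* if $|I|\ge d+2$. Define
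$$\nu(I)=|I|-d-1-2\operatorname{rk}(I),\qquad \nu=\max_{I\text{ admissible}}\nu(I).\tag{1}$$
Without tuning, $\nu=m-d$.

The *minimum-volume rule* on a finite grid $\mathcal V\subset\mathcal U$ chooses $\hat u_T\in\mathcal V$ to minimize $\det S_T(u)$. It uses no hypothesized value of $x^*$.

**Theorem 1.** *Under Assumptions 1 and 2, $\sup_u\Gamma_T(u)\Rightarrow\Gamma^*$ in $[0,\infty]$, and the following hold.*

*(a) If $\nu\ge0$, then almost surely $g(u)$ is positive definite for all $u$ simultaneously. For every $\delta\in(0,1)$, the quantile $\alpha^*(\delta)$ is finite and*
$$\lim_{T\to\infty}P\big(x^*\in R_T(u,\alpha^*(\delta))\text{ for all }u\big)=1-\delta .$$
*If $\nu<0$, then with positive probability some $g(u)$ is singular and $\Gamma^*=\infty$.*

*(b) If $\nu>0$, then $P(\Gamma^*>\alpha)\le K\alpha^{-\nu/2}$.*

*(c) For every large $\alpha$ and every sufficiently fine grid, the minimum-volume rule satisfies*
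$$\liminf_{T\to\infty}P\big(x^*\notin R_T(\hat u_T,\alpha)\big)\ge
\begin{cases}K^{-1},&\nu<0,\\ K^{-1}\alpha^{-\nu/2}(\log\alpha)^{-K},&\nu\ge0.\end{cases}$$
*If $\nu>0$ and only one set attains the maximum in (1), the logarithmic factor can be removed.*

*The constant $K$ depends only on $d$ and the family. The required grid mesh may depend on $\alpha$.*

For $\nu>0$, part (b) bounds the limiting error probability of every rule, and part (c) shows that the minimum-volume rule attains the exponent. An $F_{d,\nu}$ variable also has a tail of order $\alpha^{-\nu/2}$. In this sense $\nu$ degrees of freedom remain after tuning. Results for marginal intervals follow by setting $d=1$.

## 3 Selection of the batch means parameters

We first evaluate $\nu$ for common ways of tuning the batch sizes. We then turn to the number of batches.

### 3.1 Batch size

Taking $I=\{0,\dots,m\}$ in (1) gives $\nu\ge m-d-2k$. Thus a parameter never costs more than two degrees of freedom. It typically costs exactly two.

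**Proposition 1.** *Suppose that at most $d+1$ boundaries are constant, at least $k$ are not, and every $k$ nonconstant boundaries have rank $k$. If $m-d\ge2k$, then $\nu=m-d-2k$, and only the full set attains the maximum. Otherwise $\nu<0$.*

*Proof.* An admissible set $I$ contains $j\ge1$ nonconstant boundaries. If $j<k$, its rank is $j$ and $\nu(I)\le-j$. If $j\ge k$, then $\nu(I)=|I|-d-1-2k$. ∎

Consider the family
$$c_i=b+(e-b)y_i,\qquad y_i=(i/m)^p,$$
with burn-in $b$, end point $e$ and growth exponent $p>0$. Even splitting is $p=1$, and the increasing allocation of [19] is $p=1/(1-r)$. The gradient of $c_i$ in $(b,e,p)$ is
$$\big(1-y_i,\ y_i,\ p^{-1}(e-b)\,y_i\log y_i\big).$$
Any three of these vectors are independent, because $y\log y$ is strictly convex on $[0,1]$. Triples containing $i=m$ give the corresponding statement for pairs when $e$ is fixed. Proposition 1 therefore covers all the tuned cases in Table 1.

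For fixed $u$, the matrix $g(u)$ is independent of $z(u)$. It is a sum of $m-1$ independent Gaussian outer products, with weights bounded above and below uniformly in $u$. Hence $\Gamma(u)$ is within constant factors of an $F_{d,q}$ variable, and the unadjusted scaling parameter has order $\delta^{-2/q}$.

When $\nu>0$ has a unique maximizer, Theorem 1 then shows that minimum-volume tuning on a fine grid turns a nominal error $\delta$ into an actual error of order
$$\delta^{\nu/(m-d)},\qquad \delta\to0 .$$

**Table 1.** The cost of tuning. The last column uses the unadjusted scaling parameter.

| Tuned parameters | Remaining degrees of freedom, if nonnegative | Order of the error at $m=d+5$ |
|---|---|---|
| none | $m-d$ | $\delta$ |
| $b$ alone, or $p$ alone | $m-d-2$ | $\delta^{3/5}$ |
| $b,p$ | $m-d-4$ | $\delta^{1/5}$ |
| $b,p,e$ | $m-d-6$ | $1$ |

Other families cost less. Suppose that each of $j$ boundaries moves freely in its own interval and the rest are fixed. Then (1) gives $\nu=m-d-j$ if $j<m-d$, and $\nu<0$ otherwise. Here each parameter costs one degree of freedom.

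Both cases follow one rule. Call $I$ *independent* if $\operatorname{rk}(I)=|I|$, and let $\rho$ be the largest number of boundaries covered by two independent sets. The matroid union theorem of Nash-Williams and Edmonds gives $\rho=\min_I\{m+1-|I|+2\operatorname{rk}(I)\}$. Consequently,
$$\max(\nu,0)=\max(m-d-\rho,\,0).$$

### 3.2 Number of batches

Under the conditions of Proposition 1, the requirement $m\ge d+1$ becomes $m\ge d+2k$. At equality, $\alpha^*(\delta)$ is finite but grows faster than every power of $1/\delta$. To keep the tail exponent of an untuned design, one should add $2k$ batches.

Theorem 1 concerns small error probabilities. When $m$ is close to a large $d$, as recommended in [19], tuning also matters at ordinary levels, even over a very small range.

**Theorem 2.** *Fix $q\ge1$ and $N\ge2$. Let $m=d+q$ and $d\to\infty$. Suppose that $\eta=\eta_d\le1/(2N)$ and $\eta d\to\infty$. For $0\le j<N$, let $\Gamma^{(j)}$ be the limiting statistic for the equal batches with boundaries*
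$$c_i^{(j)}=\frac{i+j\eta}{m+1},\qquad 0\le i\le m.$$
*Then $\Gamma^{(0)},\dots,\Gamma^{(N-1)}$ converge jointly to independent copies of $q/\chi_q^2$. In particular, the probability that all $N$ unadjusted regions cover $x^*$ tends to $(1-\delta)^N$, as first $T\to\infty$ and then $d\to\infty$.*

For instance, take $\eta=d^{-1/2}$. Corresponding batches then share all but a vanishing fraction of their iterates. Nevertheless, a user who tries ten such shifts at the 5% level can reject the true parameter with limiting probability $1-0.95^{10}\approx0.40$.

## 4 Comparison to other methods

Besides [19], work on a fixed number of batches includes the optimal intervals of He and Lam [10] and the simultaneous intervals for $m\le d$ of Singh and Shukla [15]. These works choose the batches independently of the path.

The closest statistical work that we know is by Dong and Glynn [8]. They recalibrate cancellation methods when a fixed-width stopping rule chooses the run length. Theorem 1 treats arbitrary rules over multiparameter families, and identifies when recalibration is possible at all. The idea of calibrating a supremum comes from post-selection inference [2] and adjustments for bandwidth selection [1]. There the estimator varies with the selection, while its normalization is fixed or consistent. Here the loss comes from the normalizing matrix.

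Mathematically, Theorem 1 is a hitting problem for a Gaussian field. Standard results compare the codimension of the target with $k$ divided by the Hölder exponent [3], and include the critical case [7, 11]. They assume independent, identically distributed components. Here the rows of the matrix move with different combinations of the parameters, and that comparison can give the wrong answer. With $j$ freely moving boundaries it predicts singularity once $2j>m-d$, whereas the true condition is $j\ge m-d$. Related questions about patterns in random sets are studied in [14].

Our proofs adapt several known ideas: the second moment method, Weinberg's power counting [17], and Talagrand's covering by cubes of unusually small oscillation [16]. Theorem 2 is a noise sensitivity result, similar in spirit to those for eigenvectors [5]. Its proof uses the inverse-distance formula for the trace of an inverse Gram matrix, familiar from random matrix theory [6].

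## 5 Concluding remarks

Tuning the batches preserves the cancellation of the covariance matrix, but it uses up degrees of freedom. Formula (1) says how many remain. A user who wants to tune $k$ parameters should declare the family in advance, add $2k$ batches, and calibrate as in Algorithm 1.

Our results take $T\to\infty$ first. We have not computed the tail constants, or the exact logarithmic correction when $\nu=0$ or several sets attain (1).

## Appendix

The proof of Theorem 1 rests on three lemmas. They give an upper bound on the probability that some $g(u)$ is nearly singular, treat the critical case, and give a lower bound. Constants implied by $\lesssim$ and $\asymp$ depend only on $d$ and the family. Matrix norms are Frobenius norms.

Only increments of $B$ enter the statistic, so we start $B$ from zero at time $-1$. The boundaries are uniformly separated by compactness. The covariance matrices of the values of $B$ at the boundaries therefore have eigenvalues bounded above and below. We write $\|B\|_\infty$ for the supremum over $[0,1]$.

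Let $\sigma_1(u)\ge\dots\ge\sigma_d(u)$ be the square roots of the eigenvalues of $g(u)$, and put $D(u)=\prod_j\sigma_j(u)$. For admissible $I$, put $q_I=|I|-d-1\ge1$. For $t\in\mathbb R^I$, let $B(t)$ be the matrix with rows $B(t_i)^\top$, and let $\Pi_t$ be the orthogonal projection of $\mathbb R^I$ onto $\{\mathbf 1,t\}^\perp$. Set
$$M_I(u)=\Pi_{c_I(u)}B(c_I(u)),\qquad M=M_{\{0,\dots,m\}}.$$
We use three preliminary facts.

*Geometry.* Both $v^\top g(u)v$ and $|M(u)v|^2$ are nonnegative quadratic forms in the vector $B(c(u))v$. The forms vary continuously with $u$, and both have null space $\operatorname{span}\{\mathbf 1,c(u)\}$. They are therefore uniformly comparable. Deleting observations cannot increase a residual sum of squares, so the ordered singular values satisfy
$$s_j(M_I(u))\le s_j(M(u))\asymp\sigma_j(u).\tag{2}$$
In particular, $g(u)$ is singular exactly when the points $(c_i,B(c_i))$ lie in a hyperplane of $\mathbb R^{d+1}$.

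*Covering.* The set $c_I(\mathcal U)$ is compact and subanalytic, of dimension $\operatorname{rk}(I)$. By the uniformization theorem [4, Theorem 0.1], such a set is the image under an analytic map of a compact analytic manifold of the same dimension. Hence $c_I(\mathcal U)$ is a finite union of Lipschitz images of $[0,1]^{\operatorname{rk}(I)}$.

*A Gaussian estimate.* For $W\in\mathbb R^{I\times d}$, let $V_j$ be the volume spanned by the first $j$ columns of $\Pi_tW$, with $V_0=1$. Suppose that $W$ has independent centered normal entries of a fixed variance. By Gram–Schmidt, $V_d/V_{d-1}$ is a multiple of $\chi_{q_I}$ and is independent of $V_{d-1}$. The latter is a multiple of a product of independent variables $\chi_{q_I+1},\dots,\chi_{q_I+d-1}$, so $EV_{d-1}^{-q_I-1/2}<\infty$. Conditioning on $V_{d-1}$ gives
$$P(V_d\le a,\ V_{d-1}\le b)\lesssim a^{q_I}\min(1,\sqrt b).\tag{3}$$

**Lemma 1.** *For admissible $I$, $0<\varepsilon\le1$ and $L\ge1$,*
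$$P\big(\min_u\sigma_d(u)\le\varepsilon\|B\|_\infty\big)\lesssim\varepsilon^{\nu(I)},\tag{4}$$
$$P\big(D(u)\le\varepsilon\text{ and }\sigma_d(u)\ge L\varepsilon\text{ for some }u\big)\lesssim\varepsilon^{\nu(I)}L^{-1/2}.\tag{5}$$

*Proof.* Split $c_I(\mathcal U)$ into $O(\varepsilon^{-2\operatorname{rk}(I)})$ pieces of diameter at most $\varepsilon^2$. Fix a piece and a point $t$ in it, and put $W=B(t)$.

Write $B=\ell+B'$, where $\ell=E[B\mid W]$. The process $B'$ is independent of $W$. The function $\ell$ is piecewise linear, with size and Lipschitz constant $O(\|W\|)$. Define
$$\omega=\|B'\|_\infty+\varepsilon^{-1}\sup_{t'}\|B'(t')\|,\qquad \Lambda=1+\|W\|+\omega,$$
where $t'$ ranges over the piece. Since $B'(t')=B(t')-B(t)-\ell(t')+\ell(t)$, Brownian scaling bounds every moment of $\omega$ uniformly. Whenever $c_I(u)$ lies in the piece,
$$\|M_I(u)-\Pi_tW\|\lesssim\varepsilon\Lambda,\qquad\|B\|_\infty\lesssim\Lambda .$$

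If the event in (4) occurs at such a $u$, then (2) gives $s_d(\Pi_tW)\lesssim\varepsilon\Lambda$. Hence $V_d\lesssim\varepsilon\Lambda^d$.

If the event in (5) occurs there, every $\sigma_j(u)$ is at least $\varepsilon$, so $s_j(\Pi_tW)\lesssim\Lambda\sigma_j(u)$. Also $\sigma_1\cdots\sigma_{d-1}\le1/L$. Hence $V_d\lesssim\varepsilon\Lambda^d$ and $V_{d-1}\lesssim\Lambda^d/L$.

On $\{n\le\|W\|<n+1\}$, the density of $W$ is at most $Ke^{-n^2/K}$ times a fixed isotropic Gaussian density. Condition on $\omega$, apply (3) with $\Lambda\le2+n+\omega$, sum over $n$, and take expectations. The two probabilities for this piece are $O(\varepsilon^{q_I})$ and $O(\varepsilon^{q_I}L^{-1/2})$. Summing over the pieces proves the lemma. ∎

The second lemma treats the case in which (4) gives no information.

**Lemma 2.** *If $\nu(I)=0$ for an admissible $I$, then almost surely every $g(u)$ is nonsingular.*

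*Proof.* Put $p=\operatorname{rk}(I)$, so that $q_I=2p$ and $p\ge1$. By (2), it suffices to show that $\Pi_tB(t)$ has rank $d$ for all $t\in\varphi([0,1]^p)$, where $\varphi$ is a Lipschitz map into $c_I(\mathcal U)$. After subdividing, we may assume that the coordinates of $\varphi$ range over disjoint closed intervals.

*Step 1: an efficient cover.* Partition $[0,1]^p$ successively into cubes of side $4^{-n}$. For a cube $Q$ of level $n$, let
$$\omega(Q)=4^{-n}+\operatorname{diam}B(\varphi(Q)).$$
We claim that almost surely
$$\inf\sum_Q\omega(Q)^{2p}=0,\tag{6}$$
where the infimum is over finite covers by these cubes.

Fix $\theta>0$, and call a cube of level $n$ *good* if $\omega(Q)\le\theta2^{-n}$. Fix a point $y$ and positive constants $K,\theta'$. Consider the event that $B$ oscillates by at most $\theta'2^{-n}$ within distance $K4^{-n}$ of each $\varphi_i(y)$. By scaling, its probability is positive and constant for large $n$. It therefore occurs infinitely often with positive probability. Blumenthal's zero-one law, applied to the left and right increments at these times, makes this probability one. Choosing $K$ large and $\theta'$ small shows that $y$ almost surely lies in a good cube.

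Now cover by the maximal good cubes of level at most $n$, together with the remaining cubes of level $n$. The good cubes have total volume at most one, so they contribute at most $\theta^{2p}$ to the sum. At level $n$ we have $(E\omega(Q)^{4p})^{1/2}\lesssim4^{-np}$. By Cauchy–Schwarz, the remaining cubes contribute in expectation at most a constant times
$$\int_{[0,1]^p}P(y\text{ lies in no good cube of level at most }n)^{1/2}\,dy .$$
This tends to zero by dominated convergence. Letting $\theta\to0$ proves (6).

*Step 2: translation.* Fix a path satisfying (6) and a bounded set of matrices $A\in\mathbb R^{I\times d}$. Choose $t\in\varphi(Q)$. If $\Pi_{t'}(B(t')+A)$ loses rank at some $t'\in\varphi(Q)$, then
$$s_d\big(\Pi_t(B(t)+A)\big)\le K\omega(Q).$$
Here $K$ may depend on the path and the bounded set, but not on $Q$. On bounded sets, Lebesgue measure is dominated by a multiple of Gaussian measure. By (3), these matrices $A$ have measure $O(\omega(Q)^{2p})$.

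By (6) and Fubini's theorem, there is a deterministic $A$ for which loss of rank has probability zero. Choose a piecewise linear function $f$ that vanishes at $-1$ and equals the $i$th row of $A$ on the range of $\varphi_i$. The laws of $B+f$ and $B$ are equivalent by the Cameron–Martin theorem. Loss of rank therefore also has probability zero for $A=0$. ∎

The third lemma shows that the sets in (1) are the only obstructions to singularity.

**Lemma 3.** *For small $\varepsilon>0$,*
$$P\big(\min_uD(u)\le\varepsilon\big)\gtrsim
\begin{cases}1,&\nu<0,\\ \varepsilon^\nu(\log(1/\varepsilon))^{-q},&\nu\ge0.\end{cases}$$
*The logarithm can be removed if $\nu>0$ and the maximizer in (1) is unique.*

*Proof.* It suffices to take $\varepsilon=2^{-N}$ and prove the bounds for the event $\min_uD(u)\le K\varepsilon$, for some fixed $K$.

*Step 1: localization.* By analyticity, there is an interior point $u_0$ at which every Jacobian of a map $c_I$ has its maximal rank. Write $B=(B_1,B_-)$, where $B_1$ is the first coordinate, and put
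$$x_i(u)=\big(1,c_i(u),B_-(c_i(u))\big)\in\mathbb R^{d+1}.$$
Choose a small ball $U_0$ around $u_0$ and a constant $K_0$ with the following properties.

1. The sets $c_i(U_0)$ lie in disjoint closed intervals.
2. For every independent set $I$, all $t_i$ and all $a_i>0$,
$$\operatorname{Leb}\{u\in U_0:|c_i(u)-t_i|\le a_i\text{ for }i\in I\}\lesssim\prod_{i\in I}a_i.\tag{7}$$
3. With positive probability, $\|B_-\|_\infty\le K_0$ and, throughout $U_0$, every $d+1$ of the vectors $x_i(u)$ have determinant at least $1/K_0$ in absolute value.

Property 2 follows from the inverse function theorem. Property 3 follows by continuity, since these determinants are almost surely nonzero at $u_0$. We condition on a path $B_-$ as in property 3. All estimates below are uniform over such paths.

*Step 2: two moments.* For $\theta\in\mathbb R^{d+1}$, let
$$E(u,\theta)=\{|B_1(c_i(u))-\theta^\top x_i(u)|\le\varepsilon\text{ for all }i\},$$
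$$Y=\int_{U_0}\int_{|\theta|\le1}1_{E(u,\theta)}\,d\theta\,du .$$
The density of $(B_1(c_i(u)))_i$ is bounded below on bounded sets, so $EY\gtrsim\varepsilon^{m+1}$.

On $E(u,\theta)$, all the values $B(c_i(u))$ are bounded. Moreover, $|M(u)v|\lesssim\varepsilon$ for $v=(1,-\theta_3,\dots,-\theta_{d+1})$. By (2), $Y>0$ implies $\min_uD(u)\lesssim\varepsilon$.

For $u,u'\in U_0$, put $h_i=|c_i(u)-c_i(u')|$. The increments $\xi_i=B_1(c_i(u'))-B_1(c_i(u))$ are independent $N(0,h_i)$ variables. Given these increments, $(B_1(c_i(u)))_i$ has a uniformly bounded density. Indeed, it is a unit triangular image of the increments over the $m+1$ gaps preceding the intervals in property 1, plus terms independent of those increments. Hence
$$P\big(E(u,\theta)\cap E(u',\theta')\big)\lesssim\varepsilon^{m+1}\prod_{i=0}^mf_i\big(\theta'^\top x_i(u')-\theta^\top x_i(u)\big),$$
where $f_i(y)=P(|\xi_i-y|\le2\varepsilon)$. These functions satisfy
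$$\int f_i=4\varepsilon,\qquad\sup f_i\lesssim\frac{\varepsilon}{\varepsilon+\sqrt{h_i}} .$$

Order the indices so that $h_{\pi(1)}\ge\dots\ge h_{\pi(m+1)}$. Bound the first $q$ factors by their suprema. Integrate the other $d+1$ over $\theta'$, using property 3 to change variables. We obtain $EY^2\lesssim\varepsilon^{2m+2}J$, where
$$J=\sup_{u\in U_0}\int_{U_0}\prod_{j=1}^q\big(\varepsilon+\sqrt{h_{\pi(j)}}\big)^{-1}du' .$$
Thus $P(Y>0)\ge(EY)^2/EY^2\gtrsim1/J$.

*Step 3: power counting.* Fix $u$, and restrict the integral to one ordering $\pi$. Put $I_j=\{\pi(j),\dots,\pi(m+1)\}$ and $I_{m+2}=\emptyset$. For $j\le q$, the set $I_j$ is admissible and $q_{I_j}=q-j+1$.

For $j\le q$, let $n_j$ be the largest integer in $[0,N]$ with $h_{\pi(j)}\le4^{-n_j}$. Put $n_0=0$ and $l_j=n_j-n_{j-1}\ge0$. On the set of $u'$ with given $(l_1,\dots,l_q)$, the integrand is at most a constant times
$$2^{\sum_jn_j}=2^{\sum_jl_jq_{I_j}} .$$

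The indices $\pi(j)$ with $\operatorname{rk}(I_j)>\operatorname{rk}(I_{j+1})$ form an independent set, which has exactly $\operatorname{rk}(I_j)$ elements in each $I_j$. Apply (7) to it, using $h_{\pi(j)}\le4^{-n_q}$ for $j>q$. The set of $u'$ has measure $O(4^{-\sum_jl_j\operatorname{rk}(I_j)})$. Consequently,
$$J\lesssim\max_\pi\sum_{l_1+\dots+l_q\le N}2^{\sum_jl_j\nu(I_j)} .$$

If $\nu<0$, this sum is bounded. If $\nu\ge0$, it is at most $(N+1)^q2^{N\nu}$. If $\nu>0$ has a unique maximizer, all but at most one of the exponents $\nu(I_j)$ are at most $\nu-1$. Summing first over the index with the largest exponent gives a bound of order $2^{N\nu}(\sum_{l\ge0}2^{-l})^{q-1}$. ∎

**Proof of Theorem 1.** The matrix $G$ cancels from the statistic and does not affect the minimum-volume rule, so we take it to be the identity. By Skorokhod representation, we may assume that almost surely, uniformly in $u$,
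$$\sqrt T(\bar X_T(u)-x^*)\to z(u),\qquad TS_T(u)\to g(u).$$
Let $Z=B(1)-B(0)$. Both $g(\cdot)$ and $z(\cdot)-Z$ are functions of the bridge $B(s)-B(0)-sZ$, which is independent of $Z$.

Condition on the bridge. If every $g(u)$ is nonsingular, compactness gives $\sup_u\Gamma_T(u)\to\Gamma^*<\infty$. In this case $\Gamma^*$ is a strictly convex function of $Z$, so its law has no atoms. Otherwise, fix $u$ and $v\ne0$ with $g(u)v=0$. Almost surely $v^\top z(u)\ne0$, and then $\Gamma_T(u)\to\infty=\Gamma^*$. This proves the weak convergence, and shows that $\Gamma^*$ has no finite atoms.

Part (a) now follows from (4) when $\nu>0$, from Lemma 2 when $\nu=0$, and from Lemma 3 with $\varepsilon\to0$ when $\nu<0$. Part (b) follows from (4), because $\Gamma(u)\lesssim\|B\|_\infty^2/\sigma_d(u)^2$.

For (c), we first rule out ties. If $c(u)\ne c(u')$, some boundary of $u$ is not a boundary of $u'$. The polynomial $D(u)^2$ depends on the value of $B$ there: when the other $m$ points $(c_i,B(c_i))$ span a hyperplane, it vanishes exactly when the remaining point lies on that hyperplane. Thus $D(u)^2-D(u')^2$ is a nonzero polynomial in nondegenerate Gaussian variables, and is almost surely nonzero.

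On a finite grid, the batching $\hat u$ that minimizes $D$ is therefore almost surely unique, and $\Gamma_T(\hat u_T)\Rightarrow\Gamma(\hat u)$.

Put $s=\sqrt{\kappa/\alpha}$. Let $v$ be a unit eigenvector for the smallest eigenvalue of $g(\hat u)$. Given the bridge, $v^\top z(\hat u)$ is normal with variance one, so it exceeds one in absolute value with probability at least $0.3$. Hence
$$P(\Gamma(\hat u)>\alpha)\ge0.3\,P(\sigma_d(\hat u)\le s).\tag{8}$$
For any fixed small $\varepsilon$, uniform continuity of $D$ shows that all sufficiently fine grids satisfy
$$P(D(\hat u)\le2\varepsilon)\ge\tfrac12P\big(\min_{\mathcal U}D\le\varepsilon\big).\tag{9}$$

If $\nu\le0$, take $2\varepsilon=s^d$. Since $\sigma_d\le D^{1/d}$, the claim follows from (8), (9) and Lemma 3.

If $\nu>0$, take $2\varepsilon=s/L$. By (5) and (9),
$$P(\sigma_d(\hat u)\le s)\ge\tfrac12P\big(\min_{\mathcal U}D\le\varepsilon\big)-K\varepsilon^\nu L^{-1/2}.$$
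When the maximizer is unique, choose $L$ to be a large constant. Otherwise choose $L=(\log(1/s))^{2q+1}$. In both cases Lemma 3 shows that the first term is at least twice the second for large $\alpha$. Substituting into (8) proves (c). ∎

**Proof of Theorem 2.** Rescale time so that the batches have unit length and lie in $[0,m+1]$. For batching $j$, let $z_j$ be $\sqrt m$ times the mean of its $m$ Brownian increments. Let $Y_j$ be the $m\times d$ matrix of centered increments. Its columns are independent standard Gaussian vectors in $\mathbf 1^\perp$, and
$$\Gamma^{(j)}=\frac qd\,z_j^\top(Y_j^\top Y_j)^{-1}z_j .$$

*Step 1: reduction to projections.* The vector $z_*=\sqrt m\,(B(m+1)-B(0))/(m+1)$ is independent of all the $Y_j$ jointly. The difference $z_j-z_*$ is $N(0,\mathrm{Id}/(m+1))$ and is independent of $Y_j$. Its squared norm with respect to $(Y_j^\top Y_j)^{-1}$ has the law of $|z_j-z_*|^2/\chi_q^2$, which is $O_P(1)$. Replacing $z_j$ by $z_*$ therefore changes $\sqrt{\Gamma^{(j)}}$ by $o_P(1)$.

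By rotation invariance, we may take $z_*$ along the first axis. Let $y_j$ be the first column of $Y_j$. Let $P_j$ project, within $\mathbf 1^\perp$, onto the orthogonal complement of the other columns. It has rank $q$, and
$$z_*^\top(Y_j^\top Y_j)^{-1}z_*=\frac{|z_*|^2}{|P_jy_j|^2},\qquad \frac{|z_*|^2}{d}\to1\text{ in probability}.$$
Given the other columns, the vectors $P_jy_j$ are jointly Gaussian, and each is standard in its $q$-dimensional range. It suffices to show that their cross-covariances vanish. Fix $j<j'$, and write $P=P_j$, $P'=P_{j'}$ and $C=E[y_{j'}y_j^\top]$. We prove that $E\|P'CP\|^2\to0$.

*Step 2: the fresh noise.* Put $h=(j'-j)\eta\in[\eta,1/2]$. The operator $C$ is the compression to $\mathbf 1^\perp$ of $(1-h)\mathrm{Id}+hF$, where $(Fx)_i=x_{i+1}$ and $x_{m+1}=0$. For $x\perp\mathbf 1$,
$$|C^\top x|^2\le|x|^2-h(1-h)|x-F^\top x|^2\le|x|^2-\frac\eta2\sum_{i=2}^m(x_i-x_{i-1})^2 .$$
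On $\mathbf 1^\perp$, the last sum is a quadratic form with eigenvalues $4\sin^2(\pi l/(2m))\ge4l^2/m^2$, for $1\le l<m$. Hence the $l$th smallest eigenvalue of $\Delta=\mathrm{Id}-CC^\top$ is at least $2\eta l^2/m^2$.

Let $W$ and $W'$ consist of the last $d-1$ columns of $Y_j$ and $Y_{j'}$. The columns of $W'-CW$ are independent $N(0,\Delta)$ vectors, independent of $W$.

Given $W$, draw $y$ uniformly from the unit sphere of the range of $P$, independently of $W'$. Then $E|P'Cy|^2=E\|P'CP\|^2/q$. Unconditionally, $y$ is uniform on the unit sphere of $\mathbf 1^\perp$.

Fix $\theta\in(0,1)$. Write $Cy=a+b$, where $b$ is the projection on the lowest $\lfloor\theta m\rfloor$ eigenvectors of $\Delta$. Then $E|b|^2\le2\theta$ and $|a|\le1$. Since $\theta$ is arbitrary, it remains to show that $P'a\to0$ in probability.

*Step 3: the new columns nearly span $a$.* Condition on $W$ and $y$, and suppose $a\ne0$. Put $\hat a=a/|a|$. Since $\Delta\succeq2\eta\theta^2\hat a\hat a^\top$, we can write
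$$W'=W^0+\theta\sqrt{2\eta}\,\hat a\xi^\top,$$
with $\xi$ standard Gaussian and independent of $W^0$.

The matrix $W_\perp=(\mathrm{Id}-\hat a\hat a^\top)W'$ does not depend on $\xi$. It has full column rank almost surely, because $\Delta\succ0$ and $m-2\ge d-1$. Put $A=(W_\perp^\top W_\perp)^{-1}$ and $w=W'^\top\hat a$. Least squares gives
$$|P'\hat a|^2=\min_x\{(1-w^\top x)^2+|W_\perp x|^2\}=\frac1{1+w^\top Aw}.$$

For fixed $A$, any vector $\mu$ and any $\lambda>0$,
$$Ee^{-\lambda(\xi+\mu)^\top A(\xi+\mu)}\le\det(\mathrm{Id}+2\lambda A)^{-1/2}\le(2\lambda\operatorname{tr}A)^{-1/2}.$$
Markov's inequality with $\lambda=1/(2t\operatorname{tr}A)$ shows that the event $w^\top Aw\le2t\eta\theta^2\operatorname{tr}A$ has probability at most $\sqrt{et}$.

Finally, $A\succeq(W'^\top W')^{-1}$. Unconditionally, the reciprocal of each diagonal entry of this last matrix is a $\chi_{q+1}^2$ variable. The inequality between arithmetic and harmonic means gives $E[1/\operatorname{tr}A]\le(q+1)/(d-1)$. Thus
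$$|P'a|^2=O_P\big(1/(\theta^2\eta d)\big),$$
which tends to zero. This proves the joint convergence. The coverage statement follows because the quantiles of $F_{d,q}$ converge to those of $q/\chi_q^2$. ∎
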